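# The Price of Confidence in Clustering Corrupted Clique Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Dor, Shamir and Yakhini modeled gene similarity data as a union of cliques corrupted by random errors. They called an algorithm successful if its output fits the data at least as well as the true clustering does, and achieved any fixed failure probability in time $O(n^2(\log n)^c)$. We ask how small the failure probability can be made. The error rate is fixed, and each cluster size is within 2 of a fixed fraction of $n$.

We prove that, for $1\ll B\ll n$, failure probability $e^{-(D+o(1))Bn}$ is attainable exactly when a worst-case clustering problem can be solved on instances of weight $B$, up to polynomial factors in time. Here $D$ is an explicit relative entropy. It follows that time $O(n^2\log n)$ suffices for failure probability $e^{-\Omega(n\log n)}$. Under the randomized Satisfiability Hypothesis, no polynomial time algorithm reaches $e^{-n(\log n)^{1+\varepsilon}}$ for any $\varepsilon>0$. With no complexity assumption, we also determine the optimal error exponent of algorithms that read a given fraction of the data, except at the jumps of this exponent. For $d$ equal clusters and error rate $\alpha$, it jumps to infinity at the fraction $\frac{1+(d-2)\alpha}{d(1-\alpha)}$.

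## 1 Introduction

Genes with related functions tend to be expressed together, and a standard way to find them is to cluster a matrix of pairwise similarities. Some entries of this matrix are wrong. A guarantee for a clustering algorithm is therefore probabilistic: it bounds the resources used and the probability of a poor answer.

Ben-Dor, Shamir and Yakhini [2] gave one of the first such guarantees. In their model the true clustering is a disjoint union of cliques, and each pair of vertices is misreported independently with probability $\alpha<1/2$. Their algorithm, PCC, runs in time $O(n^2(\log n)^c)$. For any fixed $\delta>0$ and large $n$, with probability $1-\delta$ it returns a clustering that disagrees with the data on no more pairs than the true one does.

Later work allowed smaller clusters [12, 17], reduced the number of entries read [11, 23], and found optimal misclassification rates [24]. These results concern *recovery* of the true clustering, whose failure probability cannot go below $e^{-O(n)}$. Indeed, moving one vertex to another cluster changes the probability of every input by a factor of at most $((1-\alpha)/\alpha)^n$. The criterion of [2] has no such floor, since exhaustive search always meets it. Under this criterion every failure is due to limited resources.

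In this paper we determine how much confidence given resources can buy. The error rate and the cluster proportions are fixed, and cluster sizes are specified up to an additive 2.

- **An equivalence.** Let $D=-\frac12\log(4\alpha(1-\alpha))$ and $1\ll B\ll n$. We define a worst-case problem, Core Completion. A solver for its instances of weight $B$ yields failure probability $e^{-(1-o(1))DBn}$. Conversely, failure probability $e^{-(1+\varepsilon)DBn}$ yields such a solver. Both directions have polynomial overhead (Theorems 2.6 and 3.2).

- **Time.** Let $T$ be a regularly growing time bound between $n^2\log n$ and $\exp(n^{1-\Omega(1)})$. Failure probability $e^{-\Omega(n\log T)}$ is attainable deterministically. Under the randomized Satisfiability Hypothesis, $e^{-n(\log T)^{1+\varepsilon}}$ is not attainable (Corollary 3.4).

- **Data.** If a fraction $\rho$ of the pairs may be read adaptively, the optimal failure probability is $e^{-(F(\rho)+o(1))n}$ for an explicit function $F$, wherever $F$ is continuous. Above a threshold $\rho^*<1$ it is superexponentially small (Theorem 4.1). This result is unconditional.

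The lower bound on time requires a reduction of nearly linear size from 3-SAT to Cluster Editing with two clusters (Theorem 3.3). That problem is NP-hard [16, 9]. Fomin et al. [8] solve it in time $2^{O(\sqrt k)}+O(n^2)$, where $k$ is the number of edits, but their matching reduction needs at least six clusters. Our reduction shows, under the same hypothesis, that the power $1/2$ of $k$ is optimal already for two.

Section 2 presents the model and the algorithm. Section 3 proves the lower bound on time, and Section 4 treats algorithms that read part of the data.

## 2 The Clustering Algorithm

We first fix the model and define the worst-case problem that governs it. We then describe the algorithm and bound its failure probability.

### 2.1 The Probabilistic Model

Fix a rational $0<\alpha<1/2$ and a *cluster structure* $S=(s_1,\dots,s_d)$, where $d\ge2$ and the $s_j$ are positive rationals with sum 1. Write $\gamma=\min_j s_j$ and $s(L)=\sum_{j\in L}s_j$. Algorithms and implicit constants may depend on $\alpha$ and $S$. Logarithms are natural.

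**Definition 2.1:** A *clique graph* is a disjoint union of cliques, and is identified with a partition of its vertices. An $n$-vertex clique graph $H$ *has structure* $S$ if its cliques are $C_1,\dots,C_d$, with $\big||C_j|-s_jn\big|<2$. The random graph $G_{H,\alpha}$ is obtained by flipping each pair of $H$ independently with probability $\alpha$. ∎

In [2] the sizes are written as $s_jn$, and PCC is not told what they are. Some rounding is needed for general $n$. Both of our lower bounds use this slack, and our sharp constants refer to this convention.

**Definition 2.2:** Let $\Delta(G,G')$ be the number of pairs on which two graphs differ. The *failure probability* of an algorithm $\mathcal A$ that outputs a clique graph is
$$\delta_{\mathcal A}(n)=\max_H\ \mathbb P\big[\Delta(\mathcal A(G),G)>\Delta(H,G)\big],\qquad G=G_{H,\alpha},$$
where $H$ ranges over the $n$-vertex clique graphs with structure $S$. ∎

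The output may have any number of cliques. Algorithms run on a random access machine and may draw random integers. Bounds on time and on the number of pairs read must hold on every run.

Put $W_{uv}=1$ for an edge of $G$, $W_{uv}=-1$ for a non-edge, and $W_{vv}=0$. The *affinity* of $v$ to a set $A$ is $W(v,A)=\sum_{u\in A}W_{uv}$. The *value* $\mathrm{val}(P)$ of a partition is the sum of $W_{uv}$ over the pairs inside its classes. Since $\Delta(P,G)=|E(G)|-\mathrm{val}(P)$, success means reaching value at least $\mathrm{val}(H)$. Moving $v$ from class $A$ to class $A'$ adds $W(v,A')-W(v,A)$ to the value.

Suppose that all but a few vertices have been placed in $d$ cores. The following problem remains.

**Definition 2.3:** An instance of *Core Completion* consists of

- a set $X$ of $r$ vertices, with signs $w_{uv}\in\{\pm1\}$ on its pairs;
- a list $L(v)\subseteq\{1,\dots,d\}$ of size at least 2 for each $v\in X$;
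- integer *biases* $h_v(j)$ for $j\in L(v)$, whose parity depends only on $j$.

The task is to choose $\sigma(v)\in L(v)$ for all $v$ so as to maximize
$$f(\sigma)=\sum_v h_v(\sigma(v))+\sum_{\{u,v\}:\,\sigma(u)=\sigma(v)}w_{uv}.$$
The *weight* of the instance is $\sum_v s(L(v))$. It lies between $2\gamma r$ and $r$. ∎

We may assume $0\le h_v(j)\le r+2$. To arrange this, shift the biases of $v$ by an even number so that the largest is $r+1$ or $r+2$. Then raise each negative bias to 0 or 1, keeping its parity. Reassigning one vertex changes the second sum by at most $r-1$, so an option of bias at most 1 is never used in an optimum. Hence the optimal assignments are unchanged.

Our algorithm combines the cores of [2] with two known ideas. Dyer and Frieze [6] obtained polynomial expected time by reserving expensive searches for rare inputs. Karpinski and Schudy [10] fix the clear-cut vertices of a dense instance and optimize over the rest. The new point is a choice of lists whose probability can be matched by a lower bound, including the constant in the exponent.

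### 2.2 The Algorithm

Let $D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Put $D=D(\frac12\|\alpha)$ and $\beta=\frac12\log\frac{1-\alpha}{\alpha}$. For $w=\pm1$,
$$\mathbb P(W_{uv}=w)=\tfrac12e^{-D\pm\beta w},\tag{1}$$
with the plus sign exactly when $u$ and $v$ are in the same true cluster.

We need two lemmas. In both, $R$ is a positive integer with $R=o(n)$, and $n$ is large.

**Lemma 2.4:** *Let independent random data be attached to the pairs of vertices. Suppose each vertex $v$ has $O(1)$ statistics, each a sum over $u\ne v$ of a term in $[-1,1]$ determined by the data of $\{u,v\}$. Fix $\zeta>0$, and call $v$ deviant if one of its statistics is at least $\zeta n$ away from its mean. The probability that $R$ or more vertices are deviant is at most $e^{-cRn}$, for a constant $c>0$.*

**Proof:** Fix a set $U$ of $R$ vertices and discard the pairs inside $U$. This changes each centered statistic by at most $2R=o(n)$, and makes the statistics of different vertices of $U$ independent. By Hoeffding's inequality, all of $U$ is deviant with probability $e^{-\Omega(Rn)}$. There are at most $n^R$ choices of $U$. ∎

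**Lemma 2.5:** *Fix a rational $0<p\le1$, and reveal each pair independently with probability $p$. From the revealed pairs one can compute, in time $O(Rn^2)$, a partition $V_1,\dots,V_d$ that misplaces fewer than $2R$ vertices, except with probability $e^{-cRn}$. Here $c>0$ is a constant, and clusters with equal $s_j$ may be renamed.*

**Proof:** Let $\widetilde W$ be $W$ with the unrevealed entries set to 0, and let $\theta=p^2(1-2\alpha)^2$. For $u\neq v$, the sum $\sum_z\widetilde W_{uz}\widetilde W_{vz}$ has mean $\theta(n-2)$ if $u$ and $v$ are in the same cluster. Otherwise its mean is at most $\theta(1-4\gamma)n+O(1)$. Say that $u$ and $v$ *match* if the sum is at least $\theta(1-2\gamma)n$, and let every vertex match itself. A pair is *wrong* if this test misjudges whether it lies in one cluster.

Fix $R$ disjoint pairs, and discard the terms in which $z$ belongs to one of them. The $R$ sums change by $o(n)$ and become independent. So all these pairs are wrong with probability $e^{-\Omega(Rn)}$, and the same bound survives a union over the at most $n^{2R}$ choices. Outside this event, a maximal family of disjoint wrong pairs covers fewer than $2R$ vertices. Call these *faulty* and the others *good*. No pair of good vertices is wrong.

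Repeat the following $d$ times. Take a set $A$ of $9dR$ unassigned vertices. For each $u\in A$, form the set of vertices of $A$ that match $u$, and delete two non-matching vertices from it for as long as possible. When some $u$ leaves at least $5R$ vertices, keep $5R$ of them as a core. Form a new group from all unassigned vertices that match at least $3R$ core vertices.

A core is always found. Some cluster has at least $7R$ good vertices in $A$. If $u$ is one of them, every deleted pair contains a faulty vertex, so at least $5R$ vertices survive.

The vertices of any core match each other. Hence its good vertices, of which there are more than $3R$, lie in one cluster. The good vertices of the new group are then exactly those of that cluster.

After $d$ rounds only faulty vertices are unassigned, and we place them arbitrarily. Sorting the groups by size pairs them with the numbers $s_j$. The procedure uses $O(Rn)$ tests of cost $O(n)$, and $O(R^3)$ further steps. ∎

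The algorithm is given in Figure 1. If a step cannot be carried out, it returns an arbitrary partition.

---

**Classification with Lists**

*Input:* A graph $G$, a weight bound $B$, and a solver for Core Completion. Let $R=\lceil CB\rceil$, for a sufficiently large constant $C$.

1. Compute $V_1,\dots,V_d$ by Lemma 2.5, with $p=1$.
2. For each $v$, let $a_j(v)=W(v,V_j)$ and $m(v)=\max_ja_j(v)$. If $m(v)<-6R$, set $L(v)=\emptyset$. Otherwise set $L(v)=\{j:a_j(v)\ge m(v)-6R\}$.
3. Let $Q_j=\{v:L(v)=\{j\}\}$ and $X=\{v:|L(v)|\ge2\}$. Form the instance on $X$ with signs $W$ and biases $W(v,Q_j)$. If its weight exceeds $B$, give up.
4. Solve the instance, and add each $v\in X$ to its chosen core. Make each vertex with an empty list a singleton.

*Figure 1: The algorithm.*

---

**Theorem 2.6:** *Let $B=B(n)\to\infty$ with $B=o(n)$. Suppose that instances of weight at most $B$ can be solved deterministically in time $t\ge B^2$. Then the algorithm is deterministic, runs in time $O(Bn^2+t)$, and has failure probability at most*
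$$\exp\big(-(1-o(1))DBn\big).$$
*If the solver is randomized and correct with probability $2/3$, the same failure bound holds with time $O(Bn^2+Bnt)$.*

**Proof:** We follow the steps of Figure 1.

1. Apply Lemma 2.4 to the affinities $W(v,C_j)$, with $\zeta=(1-2\alpha)\gamma/2$. Call a vertex *exceptional* if it is deviant or is misplaced in Step 1. For large $C$, except with probability $2e^{-DBn}$, fewer than $R$ vertices are deviant and fewer than $2R$ are misplaced. We work on this event.

2. We claim that some partition available in Step 4 has value at least $\mathrm{val}(H)$. Start from $H$, and process one at a time the vertices whose lists omit their true cluster. A vertex of $C_i$ that is not exceptional has list $\{i\}$, so only exceptional vertices move. Therefore the affinity of any $v$ to the current $j$-th class is always within $3R$ of $a_j(v)$.

   Let $v\in C_i$ be the vertex being processed. If $L(v)=\emptyset$, its affinity to its class is negative, and we make it a singleton. Otherwise $m(v)-a_i(v)>6R$, and we move it to a class attaining $m(v)$. Both moves increase the value, which proves the claim.

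3. Suppose that the weight exceeds $B$. Then some $U\subseteq X$ has weight in $(B,B+1]$, and $|U|\le(B+1)/(2\gamma)\le R$. The numbers $Z_j(v)=W(v,C_j\setminus U)$ are within $3R$ of $a_j(v)$. So every $v\in U$ satisfies
$$Z_j(v)\ge-15R,\qquad |Z_j(v)-Z_l(v)|\le12R\qquad\text{for all }j,l\in L(v).\tag2$$

   We bound the unconditional probability of (2) for a set $U$ and lists fixed in advance. Different vertices of $U$ use disjoint sets of pairs, so their events are independent. Let $v\in C_i$, and let $N\ge s(L(v))n-O(R)$ be the number of pairs it uses. By (1), each of the $2^N$ sign patterns has probability
$$2^{-N}\exp\Big(-DN+\beta\sum_{j\in L(v)}\pm Z_j(v)\Big),$$
   where only $j=i$ carries a plus sign. Since $|L(v)|\ge2$, that term, if present, can be paired with a term $-Z_l(v)$. Under (2) the sum is therefore at most $15dR$. So $v$ satisfies (2) with probability at most $\exp(-Ds(L(v))n+O(R))$.

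   There are at most $(2^dn+1)^R$ choices of $U$ and its lists. Giving up thus contributes at most
$$\exp\big(-DBn+O(B^2+B\log n)\big)=\exp\big(-(1-o(1))DBn\big).$$

4. If the instance is solved optimally, the algorithm succeeds by the claim. A randomized solver is run $Rn$ times and its best answer is kept. All these runs fail with probability at most $3^{-Rn}\le e^{-DBn}$.

Steps 1–3 take time $O(Bn^2)$, which gives the stated running times. ∎

## 3 A Matching Lower Bound

We now show that any algorithm as reliable as that of Theorem 2.6 yields a solver for Core Completion. We then prove that this problem is hard even when all lists are $\{1,2\}$.

### 3.1 The Reduction

Hiding a small worst-case instance in a random graph is a familiar device in average-case complexity [19]. Here it must be done at exactly the probability cost found in Theorem 2.6. We must also control outputs with any number of clusters, which is the purpose of the next lemma.

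**Lemma 3.1:** *Let $X$ be a set of $r=o(n)$ vertices, and let $Q_j=C_j\setminus X$. Suppose that the pairs disjoint from $X$ follow the model, while the other pairs are arbitrary. With probability $1-o(1)$, every partition of maximum value has distinct classes $P_1,\dots,P_d$ with $Q_j\subseteq P_j$. In particular, for $X=\emptyset$, the unique optimum is $H$ with probability $1-o(1)$.*

**Proof:** Let $\tau_{uv}=\pm1$ be the signs of $H$. Then $\mathrm{val}(H)-\mathrm{val}(P)$ is the sum of $\tau_{uv}W_{uv}$ over the pairs on which $P$ and $H$ differ. The pairs that meet $X$ contribute at least $-rn$. The other terms are independent, with mean $1-2\alpha$.

Suppose there are $m\ge m_0=C'n(r+\log n)$ such other terms, for a large constant $C'$. By Hoeffding's inequality their sum exceeds $rn$, except with probability $n^{-2n}$. There are at most $n^n$ partitions. So with probability $1-o(1)$, every optimal $P$ has $m<m_0$.

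For each $j$, some vertex of $Q_j$ then lies in at most $2m_0/|Q_j|=o(n)$ of these $m$ pairs. Its class $P_j$ satisfies $|P_j\triangle Q_j|=o(n)$. Hence the $P_j$ are distinct, and all other classes have size $o(n)$.

With probability $1-o(1)$, for every $j$, every $u\in Q_j$ has affinity $\Omega(n)$ to $Q_j$ and negative affinity to each other $Q_l$. If such a $u$ were outside $P_j$, moving it there would increase the value. ∎

**Theorem 3.2:** *Fix $\varepsilon>0$, and let $B=B(n)\to\infty$ with $B=o(n)$. Suppose that on graphs with $n$ or $n+1$ vertices, $\mathcal A$ runs in time $T$ and has failure probability at most*
$$\exp\big(-(1+\varepsilon)DBn\big).$$
*Then every instance of Core Completion of weight at most $B$ can be solved with probability $1-o(1)$ in time $O(B^d(T+n^2))$.*

**Proof:** The instance has $r=O(B)$ vertices. Let $\sigma^*$ be an optimal assignment and let $r_j=|(\sigma^*)^{-1}(j)|$. We try all $O(B^d)$ candidates for $(r_1,\dots,r_d)$ and keep the best valid assignment obtained. It suffices to analyze the correct candidate.

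1. *The graph.* Let $p_j$ be the parity of the biases $h_v(j)$, with $p_j=0$ if $j$ is in no list. Choose $n'\in\{n,n+1\}$ with $n'\equiv\sum_j(p_j+r_j)\pmod 2$. Choose integers $n_j\equiv p_j+r_j\pmod2$ with sum $n'$ and $|n_j-s_jn'|<2$. They exist because the numbers $(s_jn'-p_j-r_j)/2$ have an integer sum, and can be rounded while preserving it.

   Add to $X$ disjoint sets $Q_j$ of $n_j-r_j$ new vertices. Put $b=2r+2$, and choose the signs as follows, independently for different parts.

   - On the new vertices, sample the model with clusters $Q_1,\dots,Q_d$.
   - Inside $X$, use the signs $w_{uv}$.
   - For $v\in X$ and $j\notin L(v)$, join $v$ to each vertex of $Q_j$ independently with probability $\alpha$.
   - For $v\in X$ and $j\in L(v)$, choose the signs from $v$ to $Q_j$ uniformly subject to $W(v,Q_j)=b+h_v(j)$. The parities make this possible.

2. *Its distribution.* Let $H$ have the clusters $Q_j\cup(\sigma^*)^{-1}(j)$. It has structure $S$. Independent identically distributed signs are uniform given their sum. So our graph is distributed as $G_{H,\alpha}$ conditioned on the event $\mathcal E$ that the signs inside $X$ and the prescribed sums take the values above.

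   By (1), $N=|Q_j|$ signs of the model have a prescribed sum $z=O(B)$ of the right parity with probability
$$\binom N{(N+z)/2}2^{-N}e^{-DN\pm\beta z}\ge\exp\big(-Ds_jn-O(B+\log n)\big).$$
   The signs inside $X$ have probability at least $\alpha^{r^2}$. Hence
$$\mathbb P(\mathcal E)\ge\exp\big(-DBn-O(B^2+B\log n)\big).$$
   On our graph, $\mathcal A$ therefore fails with probability at most $\delta_{\mathcal A}(n')/\mathbb P(\mathcal E)=o(1)$.

3. *Reading the answer.* With probability $1-o(1)$, the conclusion of Lemma 3.1 holds, and $W(v,Q_j)<0$ whenever $v\in X$ and $j\notin L(v)$. Consider an optimal partition. Suppose that $v\in X$ lies in no $P_j$ with $j\in L(v)$. Its affinity to its own class is then at most $r$, while its affinity to each such $P_j$ is at least $b-r>r$. This contradicts optimality.

   So every optimal partition comes from a valid assignment $\sigma$. The value of the partition given by $\sigma$ is $f(\sigma)$ plus a constant. It follows that $H$ is optimal. Any output at least as good as $H$ is then optimal too, and gives an optimal assignment. ∎

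### 3.2 Two Clusters

*Two-Cluster Editing* asks for a closest clique graph with at most two cliques. It is the case of Core Completion in which all lists are $\{1,2\}$ and all biases are zero.

The Exponential Time Hypothesis was refuted in 2026 (see [13]). We use the weaker Satisfiability Hypothesis [18, 13], in the following randomized form.

**Hypothesis (SH):** For no $\varepsilon>0$ can a bounded-error randomized algorithm decide 3-SAT with $m$ clauses in time $2^{O(m^{1-\varepsilon})}$.

We use three known facts.

- **(F1)** There are constants $g\ge2$ and $\varepsilon_0>0$ and a polynomial time reduction with the following property. It maps a 3-CNF formula with $m$ clauses to a number $k$ and a multigraph $\Gamma$ of maximum degree at most $g$ on $N=m(\log m)^{O(1)}$ vertices. The maximum cut is at least $k$ if the formula is satisfiable, and at most $k-\varepsilon_0N$ otherwise. This combines the nearly linear PCP theorem [5] with the linear size reductions of [14].
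- **(F2)** If $Y$ is a sum of independent centered variables bounded by 2, and has variance $V$, then $\mathbb E|Y|=\sqrt{2V/\pi}+O(1)$. This follows from the Berry–Esseen theorem in Wasserstein distance [3].
- **(F3)** Let $Y_1,\dots,Y_M$ be independent, with $\mathbb P(|Y_i|\ge y)\le2e^{-y^2/4N}$ for all $y\geq 0$. Their sum is $\zeta M\sqrt N$ or more away from its mean with probability at most $2e^{-c\zeta^2M}$, for an absolute constant $c>0$ [20].

The obstacle to a small reduction is that every pair must carry a sign. Giving random signs to the irrelevant pairs, as in [1], adds noise of order $N^{3/2}$, which hides the gap $\varepsilon_0N$. We raise the gap to order $N^{3/2}$ with only $O(N)$ new vertices. The tool is a version of the random embedding of $\ell_2$ into $\ell_1$ [7], which Regev and Rosen [15] used in reductions between lattice problems.

**Theorem 3.3:** *There is a randomized polynomial time reduction from 3-SAT with $m$ clauses to Two-Cluster Editing on $m(\log m)^{O(1)}$ vertices. Hence, under SH, no bounded-error algorithm solves Two-Cluster Editing on $r$ vertices in time $2^{O(r^{1-\varepsilon})}$, for any $\varepsilon>0$.*

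**Proof:** Take $\Gamma$ from (F1), with $e$ edges. For $x\in\{\pm1\}^N$, let $\mathrm{cut}(x)$ be the number of edges that $x$ cuts.

1. *A random sign vector.* At each vertex, give the incident edges distinct labels from $\{1,\dots,g\}$. Each vertex draws a uniform label. An edge is *active* if each of its ends draws the label it has there, which has probability $g^{-2}$. The active edges form a matching.

   Define $\xi\in\{\pm1\}^N$ by giving a uniform sign to each unmatched vertex, and a uniform pair of opposite signs to the ends of each active edge, all independently. Given the matching, $\langle\xi,x\rangle$ is a sum of independent symmetric terms bounded by 2. Its variance is
$$V_x=N+\sum_{uv\text{ active}}\big(4\cdot\mathbf 1[x_u\ne x_v]-2\big)\le2N.$$
   The mean of $V_x$ is $\nu_x=N+(4\,\mathrm{cut}(x)-2e)/g^2$, which lies in $[N/2,3N/2]$. Disjoint edges are active independently, so $\mathrm{Var}(V_x)=O(N)$. Thus $\mathbb E|\sqrt{V_x}-\sqrt{\nu_x}|\le\mathbb E|V_x-\nu_x|/\sqrt{\nu_x}=O(1)$. By (F2),
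$$\mathbb E|\langle\xi,x\rangle|=\sqrt{2\nu_x/\pi}+O(1).$$

2. *Concentration.* Fix $\zeta>0$, and draw $M=C''N$ independent copies $\xi_i$. By Hoeffding's inequality, (F3) applies to the variables $|\langle\xi_i,x\rangle|$. If the constant $C''$ is large, then with probability $1-o(1)$ all $2^N$ vectors $x$ satisfy
$$\Big|\sum_i|\langle\xi_i,x\rangle|-M\sqrt{2\nu_x/\pi}\Big|\le2\zeta M\sqrt N.\tag3$$

3. *The instance.* Its vertices are those of $\Gamma$, together with $y_i$ and $y_i'$ for $i\le M$. For $v$ in $\Gamma$, put $w_{y_iv}=\xi_i(v)$ and $w_{y_i'v}=-\xi_i(v)$. Every pair of new vertices has sign $-1$. Pairs of vertices of $\Gamma$ get independent uniform signs. Except with probability $2(2/\mathrm e)^N$, these satisfy $|\sum_{u<v}w_{uv}x_ux_v|\le N^{3/2}$ for all $x$.

4. *Its optimum.* Finding a best partition into at most two classes amounts to maximizing $\Phi(z)=\sum_{\{u,v\}}w_{uv}z_uz_v$ over sign vectors $z$. Fix the restriction $x$ of $z$ to $\Gamma$. If the signs of the new vertices sum to $Y$, the pairs among them contribute $M-Y^2/2\le M$. The pairs between new and old vertices contribute at most $2\sum_i|\langle\xi_i,x\rangle|$. Both bounds are attained together, by giving $y_i$ the sign of $\langle\xi_i,x\rangle$ and $y_i'$ the opposite sign.

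   With $\nu^*=\max_x\nu_x$, (3) now gives
$$\Big|\max_z\Phi(z)-M-2M\sqrt{2\nu^*/\pi}\Big|\le\big(4\zeta+1/C''\big)M\sqrt N.$$

The two cases of (F1) separate $\nu^*$ by $4\varepsilon_0N/g^2$, and hence separate $\sqrt{\nu^*}$ by a constant multiple of $\sqrt N$. For small $\zeta$ and large $C''$, the optimum distinguishes them. The instance has $(2C''+1)N$ vertices. ∎

### 3.3 Time and Confidence

Call a nondecreasing function $T$ a *budget* if $n^2\log n\le T(n)\le\exp(n^{1-c})$ for some $c>0$ and all large $n$, if $\log T(n+1)=O(\log T(n))$, and if $\lceil\log T(n)\rceil$ is computable in time $O(n^2)$. Let $\lambda=\max_{L\neq\emptyset}\log|L|/s(L)$.

**Corollary 3.4:** *Let $T$ be a budget.*

*(i) A deterministic algorithm with time $O(T)$ has failure probability at most $\exp\big(-(1-o(1))\frac D\lambda n\log T\big)$.*

*(ii) Under SH, for every $\varepsilon>0$, no algorithm with time $O(T)$ has failure probability at most $\exp(-n(\log T)^{1+\varepsilon})$ for all large $n$.*

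**Proof:** An instance of weight at most $B$ has at most $e^{\lambda B}$ assignments, so exhaustive search takes time $O(B^2e^{\lambda B})$. For (i), apply Theorem 2.6 with $B=(\log T-2\log\log T)/\lambda+O(1)$. The term $Bn^2$ is $O(T)$, because $T\ge n^2\log n$.

For (ii), suppose that such an algorithm exists. Decreasing $\varepsilon$ if necessary, we may assume that $B(n)=(\log T(n))^{1+\varepsilon}/(2D)$ is $o(n)$. Given an $r$-vertex instance of Two-Cluster Editing, scan the integers for an $n$ with $r\le B(n)=O(r)$. Theorem 3.2 solves the instance in time $2^{O(r^{1/(1+\varepsilon)})}$, contradicting Theorem 3.3. ∎

Any faster worst-case solver improves (i). For two clusters, Williams' algorithm for Max-2-CSP [21] takes time $2^{(\omega/3+o(1))r}$, where $\omega$ is the exponent of matrix multiplication. It multiplies the error exponent in (i) by $3/\omega$.

## 4 Reading Part of the Data

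We now limit the number of pairs read, and allow unlimited time. Let $\delta^*(n,\rho)$ be the infimum of $\delta_{\mathcal A}(n)$ over all adaptive randomized algorithms that read at most $\rho\binom n2$ pairs.

Suppose that a vertex is placed after reading a fraction $\varphi$ of the pairs that distinguish two clusters for it. The placement can cause a failure when the pairs read are misleading and the unread pairs outweigh them. The cost of this event is described by
$$K=D(\alpha\|1-\alpha)=2\beta(1-2\alpha),\qquad \varphi^*=\frac1{2(1-\alpha)},\qquad q(\varphi)=\frac{1/2-\alpha\varphi}{1-\varphi},$$
$$\Lambda(\varphi)=\begin{cases}\varphi K,&0\le\varphi\le\frac12,\\ \varphi K+(1-\varphi)\,D\big(q(\varphi)\,\|\,1-\alpha\big),&\frac12<\varphi\le\varphi^*,\\ \infty,&\varphi^*<\varphi\le1.\end{cases}$$
Note that $q(\frac12)=1-\alpha$ and $q(\varphi^*)=1$. The added term in the second line is convex, nonnegative, and zero at $\frac12$. So $\Lambda$ is nondecreasing. It is also continuous from the left.

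A *design* is a symmetric matrix $x\in[0,1]^{d\times d}$. Its *cost* is $\sum_{i,j}s_is_jx_{ij}$. Put
$$\varphi_{ij}(x)=\frac{s_ix_{ii}+s_jx_{ij}}{s_i+s_j},\qquad F(\rho)=\sup_{\mathrm{cost}(x)\le\rho}\ \min_{i\ne j}\ (s_i+s_j)\Lambda(\varphi_{ij}(x)).$$
Let $\rho^*=\inf\{\rho:F(\rho)=\infty\}$. Constant designs show that $\rho^*\le\varphi^*<1$.

**Theorem 4.1:** *At every $\rho\in(0,1)$ where $F$ is continuous as a map into $[0,\infty]$,*
$$\lim_{n\to\infty}-\frac1n\log\delta^*(n,\rho)=F(\rho).$$
*Every smaller exponent is achieved in time $O(n^2\log n)$. For $\rho>\rho^*$, the time and failure bounds of Theorem 2.6 are achieved by a randomized algorithm that reads at most $\rho\binom n2$ pairs.*

The lower bound is a change of measure, as in sequential testing [4]. The algorithm confirms a tentative decision and spends more only when confirmation fails, as in the feedback scheme of Yamamoto and Itoh [22]. The second term of $\Lambda$ and the jump come from the success criterion of [2].

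**Proof:** *The lower bound on failure.* Fix a small $\eta>0$ with $F(\rho+\eta)<\infty$. We show that every algorithm has $\delta_{\mathcal A}(n)\ge\exp(-nF(\rho+\eta)-o(n))$. We may assume $\delta_{\mathcal A}(n)\le1/n$. Choose $H$ with $\big||C_j|-s_jn\big|<1$. By Lemma 3.1, the algorithm outputs $H$ on $G_{H,\alpha}$ with probability $1-o(1)$.

1. Let $x_{ij}$ be the expected fraction of the pairs between $C_i$ and $C_j$ that are read under $H$, where $x_{ii}$ refers to the pairs inside $C_i$. For large $n$, the design $x'=x+\eta(1-x)$ has cost at most $\rho+\eta$. So there are $i\ne j$ such that $\varphi'=\varphi_{ij}(x')$ satisfies
$$(s_i+s_j)\Lambda(\varphi')\le F(\rho+\eta).$$
   In particular $\varphi'\le\varphi^*$. Put $\varphi=\varphi_{ij}(x)$, $\psi=(\varphi+\varphi')/2$ and $\zeta=\eta(1-\varphi^*)/2$. Then $\varphi+\zeta\le\psi\le\varphi^*-\zeta$.

2. For $v\in C_i$, call the $M=|C_i|+|C_j|-1$ pairs from $v$ to $C_i\cup C_j$ *critical*. By averaging, we can fix $v$ for which the expected number of critical pairs read is at most $\varphi M+O(1)$. By Markov's inequality, with probability at least $\zeta-o(1)$ at most $\psi M$ of them are read. In that case, after the output is fixed, we reveal more of them until exactly $\lfloor\psi M\rfloor$ are known.

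   Let $Y$ be the number of these that agree with $H$, minus the number that disagree. Each newly revealed pair agrees with $H$ with probability $1-\alpha$, independently of the past. Hence, with probability at least $\zeta/2$, the run has three properties: the output is $H$, exactly $\lfloor\psi M\rfloor$ critical pairs are revealed, and $Y\le(1-2\alpha)\psi M+n^{2/3}$.

3. Let $H'$ be $H$ with $v$ moved to $C_j$. It has structure $S$, and differs from $H$ exactly on the critical pairs. The likelihood ratio of a run under $H'$ to the same run under $H$ is $e^{-2\beta Y}$. So under $H'$, the runs with the three properties have probability at least $\exp(-\psi KM-o(n))$.

4. Condition on such a run under $H'$. At least $\alpha\psi M-o(n)$ revealed critical pairs agree with $H'$. The unrevealed ones agree with $H'$ independently, each with probability $1-\alpha$. The output $H$ is a failure if more than $M/2$ critical pairs agree with $H'$. For this it suffices that a fraction $q(\psi)+o(1)$ of the unrevealed ones do.

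   The number $q(\psi)$ is bounded away from 1. By the standard estimate for binomial tails, the event has probability $e^{-o(n)}$ if $\psi\le\frac12$. Otherwise it has probability at least $\exp(-(1-\psi)M\,D(q(\psi)\|1-\alpha)-o(n))$.

Multiplying the last two bounds gives
$$\delta_{\mathcal A}(n)\ge e^{-M\Lambda(\psi)-o(n)}\ge e^{-nF(\rho+\eta)-o(n)}.$$

*The algorithm.* Fix a rational design $x$ of cost less than $\rho$, and a small rational $\eta>0$. Modify Figure 1 as follows, giving up if the limit on reading would be exceeded.

- Run Step 1 with $p=\eta$. The constant $C$ may now depend on $\eta$.
- Give each pair a new independent uniform label in $[0,1]$. *Sample*, and read, each pair between $V_i$ and $V_j$ whose label is at most $x_{ij}$, including the case $i=j$. Since $x$ is rational, finitely many label values suffice to implement this.
- Call $v\in V_i$ *settled* if, for every $j$, its numbers of sampled edges and sampled non-edges to $V_j$ are within $\eta n$ of $\pi_{ij}x_{ij}s_jn$ and $(1-\pi_{ij})x_{ij}s_jn$. Here $\pi_{ii}=1-\alpha$, and $\pi_{ij}=\alpha$ for $j\ne i$.
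- Give each settled $v\in V_i$ the list $\{i\}$. For every other vertex, read all its pairs and compute its list as in Step 2.

Steps 3 and 4 are unchanged. They use only pairs that have been read.

Apply Lemma 2.4 to the sampled counts, taken with respect to the true clusters. Together with Lemma 2.5, it shows that only $O(R)$ vertices are unsettled, except with probability $O(e^{-DBn})$. Misplaced and unsettled vertices then account for $O(Rn)=o(n^2)$ pairs. The other pairs read number at most $(\mathrm{cost}(x)+3\eta)\binom n2$, except with probability $e^{-\Omega(n^2)}$. For small $\eta$ the limit is respected.

Step 3 of the proof of Theorem 2.6 still applies, since every vertex of $X$ has its list computed by the original rule. In Step 2 of that proof, it remains true that only exceptional vertices move. There is one new kind of move, for a vertex $v\in C_j$ that is settled in $V_i$ with $i\ne j$. This move does not decrease the value unless
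$$W(v,C_i)<W(v,C_j)+6R.\tag4$$

Fix $v$ and $i$, and let $\varphi=\varphi_{ij}(x)$. Consider the $M$ pairs from $v$ to $C_i\cup C_j$. Mark a pair to $C_i$ if its label is at most $x_{ii}$, and a pair to $C_j$ if its label is at most $x_{ij}$. Suppose that Step 1 succeeds, $v$ is settled in $V_i$, and (4) holds. Then

- $\varphi M+O(\eta n)$ pairs are marked;
- at most $\alpha\varphi M+O(\eta n)$ marked pairs agree with $H$;
- at least $(\frac12-\alpha\varphi)M-O(\eta n)$ unmarked pairs agree with $H$, since by (4) more than $M/2-3R$ pairs agree in all.

If $\varphi>\varphi^*$ and $\eta$ is small, this is impossible, because there are too few unmarked pairs. Otherwise, condition on the labels and apply Chernoff's bound to the marked and unmarked pairs separately. The probability is at most $\exp(-M\Lambda(\varphi)+\epsilon(\eta)n)$, where $\epsilon(\eta)\to0$ as $\eta\to0$.

A union bound over $v$ and $i$ shows that the failure probability is at most
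$$e^{-(1-o(1))DBn}+dn\exp\Big(-n\min_{i\ne j}(s_i+s_j)\Lambda(\varphi_{ij}(x))+\epsilon(\eta)n+O(1)\Big).$$
Take $B=\lfloor(\log n)/\lambda\rfloor$ and use exhaustive search. The time is then $O(n^2\log n)$, and the first term is superexponentially small. Since $F$ is continuous at $\rho$ and $\Lambda$ is continuous from the left, suitable $x$ and $\eta$ give any exponent below $F(\rho)$.

Finally, if $\rho>\rho^*$, we can choose $x$ with $\varphi_{ij}(x)>\varphi^*$ for all $i\neq j$. The second term then vanishes, for any $B$ allowed in Theorem 2.6. ∎

For $d$ equal clusters, replacing the diagonal entries of a design by their average, and likewise the other entries, preserves the cost and does not decrease $\min_{i\neq j}\varphi_{ij}$. It is best to fill the diagonal first. Hence
$$F(\rho)=\begin{cases}K\rho,&\rho\le\frac1d,\\[2pt] \frac2d\,\Lambda\Big(\frac12+\frac{d\rho-1}{2(d-1)}\Big),&\rho>\frac1d,\end{cases}\qquad\qquad \rho^*=\frac{1+(d-2)\alpha}{d(1-\alpha)},$$
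and $\rho^*$ is the only discontinuity. For example, take two equal clusters and $\alpha=0.3$. The exponent rises to about $0.344$ as $\rho$ approaches $5/7$, and is infinite beyond that point.

## 5 Discussion

The guarantee of [2] can be strengthened a great deal. Within its running time, the failure probability can be lowered from a constant to $n^{-\Omega(n)}$. This is smaller than any algorithm can achieve for recovery of the true clustering.

Two obstacles limit further progress. An algorithm that reads a fixed fraction below $\rho^*$ of the data fails with probability at least $e^{-O(n)}$, however long it runs. Above $\rho^*$ the obstacle is computational: a rare input contains a few ambiguous vertices, and these can encode an arbitrary instance of Core Completion.

Theorems 2.6 and 3.2 match up to a factor $1+o(1)$ in the error exponent and polynomial factors in time. The gap between $\log T$ and $(\log T)^{1+\varepsilon}$ in Corollary 3.4 is therefore a question about the worst-case complexity of Core Completion, and we leave it open. We have also not determined the exponent at the jumps of $F$, or the sharp constants when the algorithm knows the cluster sizes exactly.
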